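\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{times}
\usepackage[hmargin=2.4cm,vmargin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assCON}{Assumption (CON)}
\newtheorem*{assGA}{Assumption (G\AA)}
\newtheorem*{assNNI}{Assumption (NNI)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ho}{{\mathcal{H}_0^1}}
\newcommand{\ud}{\mathrm{d}}
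\newcommand{\ue}{\mathrm{e}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title[A short convergence proof for deep gradient flow methods]{A short proof of the convergence of deep gradient flow methods for PDE\MakeLowercase{s}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Papapantoleon and Rou showed that the networks trained by a deep gradient flow method approach the solution of the time-discretized PDE when first their width and then the training time tend to infinity. We give a short proof of this theorem. The loss is a squared Hilbert distance, and its decay keeps every neuron near its starting point. A law of large numbers that tolerates small displacements of the sample then identifies the wide network limit. The argument needs fewer moments of the initialization and gives mean square convergence uniformly over all training times. Width and training time may therefore grow at unrelated speeds, and each time step may be trained on the output of the previous one.
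\end{abstract}

\maketitle

\section{Introduction}

Neural network solvers for partial differential equations (PDEs) differ mainly in the loss they minimize. The Deep Galerkin Method of Sirignano and Spiliopoulos \cite{SS} and the physics-informed networks of Raissi, Perdikaris, and Karniadakis \cite{RPK} use the residual of the equation. Deep gradient flow methods (DGFMs) take implicit steps in time and compute each step by minimizing an energy, as in the deep Ritz method of E and Yu \cite{EY}; see \textit{e.g.} Georgoulis, Loulakis, and Tsiourvas \cite{GLT}. When the integrals in the loss are evaluated exactly, the \textit{generalization error} of a DGFM has three sources: time stepping, approximation by networks, and training. The last is the delicate one, because the loss is not convex in the parameters.

Liu, Papapantoleon, and Rou \cite{LPR} established the convergence of DGFMs on $\R^d$, adapting the analysis of residual methods by Jiang, Sirignano, and Cohen \cite{JSC}. Let $w_*$ be the exact solution of one time step, $V^n_t$ the network with $n$ neurons at training time $t$, and $V_t$ the flow driven by the limiting tangent kernel, in the sense of Jacot, Gabriel, and Hongler \cite{JGH}. After showing that networks can approximate $w_*$, they prove their main result \cite[Theorems 4.1 and 4.3]{LPR}:
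\begin{equation}\label{eq:LPR}
\lim_{n\to\infty}\sup_{0\le t\le\tau}\E\big[\norm{V^n_t-V_t}_\Ho\big]=0\quad\text{for every }\tau>0,
\qquad
\lim_{t\to\infty}\norm{V_t-w_*}_\Ho=0.
\end{equation}
Most of the work goes into the first limit. The error is split into four terms, which are estimated in expectation with the help of seven auxiliary lemmas and recombined by Gr\"onwall's inequality.

The purpose of this article is to prove \eqref{eq:LPR} more simply, by separating the dynamics from the randomness. Along each trajectory the distance to $w_*$ decreases, and this confines all neurons simultaneously to small balls around their initial positions. We show that the empirical kernel converges \textit{wherever the neurons are placed in these balls} (Lemma \ref{lem:LLN}). That statement does not involve training, and it follows from continuity and one integrable bound on a single neuron. It accounts at once for the sampling error, the clipping of the parameters and the motion of the neurons. We need no H\"older estimate for the gradients, no variance estimate for the kernel and no moment bound along the flow, and \eqref{eq:LPR} follows without Gr\"onwall's inequality. The conclusion is also stronger: in Theorem \ref{thm:main} the supremum runs over all $t\ge0$ and stands inside the expectation. The approximation results of \cite{LPR} reduce to completing a square and taking a Fourier transform.

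Several ingredients come from earlier work. The energy inner product and the argument that the limiting kernel is injective appear in \cite[Section 4.2]{LPR}, where they serve for the limit equation. Bounding the speed of the parameters by the initial loss and then comparing two linear equations is the lazy training argument of Chizat, Oyallon, and Bach \cite[Theorem 2.3]{COB}; see also Boix-Adser\`a and Littwin \cite{BL}. Their theorems require a Lipschitz differential, whereas the differential of a clipped network has jumps. Sirignano, Spiliopoulos, and Cohen \cite[Theorem 7.1]{SSC} use the monotonicity of the loss to exchange the two limits for residual methods, and we reach large times in the same way. The density proof is the classical argument of Wiener \cite{W} on translates. None of these results is used without proof below.

Section \ref{sec:setting} describes the method and the hypotheses. Section \ref{sec:approx} treats the approximation error. Section \ref{sec:training} proves the main theorem and deduces the convergence of the generalization error. The appendix contains a standard time-stepping estimate, which is needed only for this last deduction.

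\subsection{Notation}
We write $L^2=L^2(\R^d)$ and $\Ho=W^{1,2}_0(\R^d)=W^{1,2}(\R^d)$. The dual of $\Ho$ is $\cH^{-1}$, and $\ip{\cdot,\cdot}$ is the pairing between them. The Fourier transform is $\cF$. Norms without a subscript, operator norms and adjoints refer to the energy inner product \eqref{eq:ip} on $\Ho$ and to the Euclidean one on $\R^{d+2}$. The constant $C$ may change between occurrences, but does not depend on $n$, the training time or the parameters.

\section{Deep gradient flow methods for PDEs}
\label{sec:setting}

Let us recall the framework of \cite{LPR}. The equation is
\begin{equation}\label{eq:PDE}
\partial_su+\cL u+F(u)=0\quad\text{for }s\in(0,T),\qquad u(0)=u_0\in\Ho,
\end{equation}
where $\cL:\Ho\to\cH^{-1}$ and $F:\Ho\to L^2$ are linear and $\cL$ is self-adjoint, \textit{i.e.} $\ip{\cL v,w}=\ip{\cL w,v}$.

\begin{assCON}
There is $M>0$ with $|\ip{\cL v,w}|\le M\norm{v}_\Ho\norm{w}_\Ho$ and $\norm{F(v)}_{L^2}\le M\norm{v}_\Ho$ for all $v,w\in\Ho$.
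\end{assCON}

\begin{assGA}
There are $\lambda_1>0$ and $\lambda_2\ge0$ with $\ip{\cL v,v}\ge\lambda_1\norm{v}_\Ho^2-\lambda_2\norm{v}_{L^2}^2$ for all $v\in\Ho$.
\end{assGA}

Throughout, the step size $h=T/K$ satisfies $h\lambda_2\le1$; the restriction in \cite{LPR} is $h\lambda_2<\frac12$. Starting from $U^0=u_0$, one approximates $u(kh)$ by the solution of
\begin{equation}\label{eq:scheme}
U^k-U^{k-1}+h\cL U^k+hF(U^{k-1})=0,\qquad 1\le k\le K.
\end{equation}
The loss attached to the $k$-th step is
\begin{equation}\label{eq:loss}
I^k(v)=\tfrac12\norm{v-U^{k-1}}_{L^2}^2+\tfrac h2\ip{\cL v,v}+h\ip{F(U^{k-1}),v}_{L^2}.
\end{equation}

Fix an activation function $\psi\in C_c^\infty(\R^d)$ with $\int\psi\ne0$. A neuron is a function
\[
\phi(\theta)=\beta\,\psi(\alpha\,\cdot+c),\qquad\theta=(\beta,\alpha,c)\in\Theta:=\R\times(\R\setminus\{0\})\times\R^d,
\]
and $\mathcal C(\psi)$ is the space of finite sums of neurons. Let $r_n\to\infty$, and take $n$ so large that $r_n>1$. The clipped parameter $\hat\theta$, which depends on $n$, is obtained by projecting $\beta$ and each coordinate of $c$ onto $[-r_n,r_n]$, and $\alpha$ onto $[1/r_n,r_n]$ or $[-r_n,-1/r_n]$ according to its sign. For a fixed $\delta\in(\frac12,1)$, the network and its training dynamics are
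\begin{equation}\label{eq:training}
V^n_t=n^{-\delta}\sum_{i=1}^n\phi(\hat\theta^{i,n}_t),\qquad
\frac{\ud\theta^{i,n}_t}{\ud t}=-n^{2\delta-1}\nabla_{\theta^i}I^k(V^n_t),\qquad\theta^{i,n}_0=\theta^i_0.
\end{equation}

\begin{assNNI}
The vectors $\theta_0^i=(\beta_0^i,\alpha_0^i,c_0^i)\in\Theta$, $i\ge1$, are i.i.d., and $\beta^i_0$, $\alpha^i_0$, $c^i_0$ are independent. The law of $\beta_0^i$ is symmetric, the laws of $\alpha_0^i$ and $c_0^i$ have full support, and
\[
\E\big[|\beta^i_0|^2+|c^i_0|^2+|\alpha^i_0|+|\alpha^i_0|^{-d-2}\big]<\infty.
\]
\end{assNNI}

This is weaker than the assumption of the same name in \cite{LPR}, which asks for moments of order $d+7$ of $\alpha_0^i$ and $c_0^i$. The wide network limit is defined by $V_0=0$ and
\begin{equation}\label{eq:limit}
\frac{\ud V_t(x)}{\ud t}=-\mathcal DI^k(V_t)\big[Z(x,\cdot)\big],\qquad
Z(x,y)=\E\big[\nabla_\theta\phi(\theta^1_0)(x)\cdot\nabla_\theta\phi(\theta^1_0)(y)\big],
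\end{equation}
where $\mathcal D$ is the Fr\'echet derivative.

\begin{remark}[Meaning of the training equation]\label{rem:solution}
The gradient in \eqref{eq:training} is computed by the chain rule. The projection onto an interval has derivative $1$ in the interior and $0$ outside. At an endpoint we allow any value in $[0,1]$, possibly depending on time, which includes the value $1$ used in \cite{LPR}. Our results hold for every process whose paths are locally absolutely continuous in $\Theta^n$ and satisfy \eqref{eq:training} for almost every $t$. Such a process exists. Choose the value $0$, solve the smooth ODE for the coordinates in the interior of their intervals, and freeze each of them when it reaches an endpoint. There are at most $(d+2)n$ such events, and the moving coordinates stay in compact intervals.
\end{remark}

\section{Convergence of the approximation error}
\label{sec:approx}

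In this section we identify the minimizer of the loss and show that networks approximate it. This recovers \cite[Theorems 3.4, 3.11 and 3.16]{LPR}.

\subsection{The loss as a squared distance}
We equip $\Ho$ with the energy inner product
\begin{equation}\label{eq:ip}
(v,w):=\ip{v,w}_{L^2}+h\ip{\cL v,w},\qquad\norm{v}^2:=(v,v).
\end{equation}
Assumptions (CON) and (G\AA) give $h\lambda_1\norm{v}_\Ho^2\le\norm{v}^2\le(1+hM)\norm{v}_\Ho^2$, so the two norms are equivalent.

\begin{proposition}\label{prop:square}
Assume (CON) and (G\AA). Then \eqref{eq:scheme} has a unique solution $w_*=U^k$ in $\Ho$. It is given by $U^k=SU^{k-1}$ for a bounded linear operator $S$ on $\Ho$, and
\begin{equation}\label{eq:square}
I^k(v)=I^k(w_*)+\tfrac12\norm{v-w_*}^2\qquad\text{for all }v\in\Ho.
\end{equation}
In particular, $w_*$ is the only minimizer of $I^k$, and $I^k(w_m)\to I^k(w_*)$ if and only if $w_m\to w_*$ in $\Ho$.
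\end{proposition}

\begin{proof}
By the Riesz representation theorem, $(SU,v)=\ip{U-hF(U),v}_{L^2}$ defines a bounded linear operator $S$. Equation \eqref{eq:scheme} says exactly that $U^k=SU^{k-1}$. Then $I^k(v)=\frac12\norm{v}^2-(w_*,v)+\frac12\norm{U^{k-1}}_{L^2}^2$, and completing the square gives \eqref{eq:square}.
\end{proof}

\subsection{Universal approximation}

\begin{proposition}\label{prop:dense}
The space $\mathcal C(\psi)$ is dense in $\Ho$.
\end{proposition}

\begin{proof}
Let $g$ be orthogonal to $\mathcal C(\psi)$ for the usual inner product of $\Ho$, and let $\alpha>0$. Testing against $\psi(\alpha(\cdot+y))$ and using Plancherel's theorem, we get
\[
\int_{\R^d}(1+|\omega|^2)\,\overline{\cF g(\omega)}\,\cF\psi(\omega/\alpha)\,\ue^{\mathrm iy\cdot\omega}\,\ud\omega=0\qquad\text{for all }y\in\R^d.
\]
The integrand is integrable and $\cF$ is injective on $L^1$, so $\overline{\cF g(\omega)}\,\cF\psi(\omega/\alpha)=0$ almost everywhere. Since $\int\psi\ne0$, the function $\cF\psi$ has no zero in some ball $\{|\omega|<\rho\}$. Hence $\cF g=0$ almost everywhere on $\{|\omega|<\alpha\rho\}$, and letting $\alpha\to\infty$ yields $g=0$.
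\end{proof}

\section{Convergence of the training error}
\label{sec:training}

We now fix $k$ and state the main theorem. Its condition on $r_n$ holds whenever $r_n\le\log n$, as assumed in \cite{LPR}, so the theorem contains \eqref{eq:LPR}.

\begin{theorem}\label{thm:main}
Assume (CON), (G\AA) and (NNI), and let $r_n\to\infty$ with $n^{\delta-1}r_n^{d/2+4}\to0$. Then
\[
\text{\textup{(i)}}\quad\lim_{t\to\infty}\norm{V_t-w_*}_\Ho=0,
\qquad\qquad
\text{\textup{(ii)}}\quad\lim_{n\to\infty}\E\Big[\sup_{t\ge0}\norm{V^n_t-V_t}_\Ho^2\Big]=0.
\]
Consequently, $\E\big[\norm{V^n_{t_n}-w_*}^2_\Ho\big]\to0$ for every sequence $t_n\to\infty$.
\end{theorem}

We first write both dynamics as equations for the residuals $R^n_t:=V^n_t-w_*$ and $R_t:=V_t-w_*$, and then prove (i) and (ii) in turn.

\subsection{A bound on one neuron and the residual equations}

Let $X(\theta):\R^{d+2}\to\Ho$ be the differential of $\phi$ at $\theta$, and set
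\[
G(\theta):=(1+\beta^2)(1+|c|^2)\big(1+|\alpha|+|\alpha|^{-d-2}\big).
\]
Assumption (NNI) gives $\E[G(\theta_0^1)]<\infty$.

\begin{lemma}\label{lem:G}
The map $\phi:\Theta\to\Ho$ is smooth, and for $\theta,\theta'\in\Theta$ we have
\begin{align}
\norm{\phi(\theta)}^2+\norm{X(\theta)}^2&\le CG(\theta),\label{eq:G1}\\
G(\hat\theta')&\le C\min\{G(\theta),\,r_n^{d+6}\}\qquad\text{if }|\theta'-\theta|\le1/r_n.\label{eq:G2}
\end{align}
\end{lemma}

\begin{proof}
The function $\phi(\theta)(x)$ is smooth in $(\theta,x)$, and its support in $x$ is bounded locally uniformly in $\theta$. This gives the first claim. The neuron and its partial derivatives in $\beta$, $c_j$ and $\alpha$ have the form $f(\alpha\,\cdot+c)$, where $f(y)$ is, respectively,
\[
\beta\psi(y),\qquad\psi(y),\qquad\beta\,\partial_j\psi(y),\qquad\beta\alpha^{-1}(y-c)\cdot\nabla\psi(y).
\]
A change of variables gives
\[
\norm{f(\alpha\,\cdot+c)}_\Ho^2\le|\alpha|^{-d}(1+\alpha^2)\norm{f}_\Ho^2
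\le C|\alpha|^{-d}(1+\alpha^2)(1+\alpha^{-2})(1+\beta^2)(1+|c|^2).
\]
All exponents of $|\alpha|$ in this product lie in $[-d-2,1]$, which proves \eqref{eq:G1}.

In \eqref{eq:G2}, the bound by $Cr_n^{d+6}$ is immediate from the clipping. For the other bound, note that $|\hat\beta'|$, $|\hat c'|$, $|\hat\alpha'|$ exceed $|\beta|$, $|c|$, $|\alpha|$ by at most $1$. Moreover, $|\alpha|\le|\alpha'|+1/r_n$ implies
\[
|\hat\alpha'|=\min\big\{r_n,\max\{|\alpha'|,1/r_n\}\big\}\ge\min\{1,|\alpha|/2\}.\qedhere
\]
\end{proof}

The differential of the clipped neuron is $X^n(\theta):=X(\hat\theta)\Lambda$, where the diagonal matrix $\Lambda$ contains the derivatives of the projections from Remark \ref{rem:solution}. In particular, $\norm{X^n(\theta)}\le\norm{X(\hat\theta)}$. Let us introduce the self-adjoint, nonnegative operators
\[
\cK:=XX^*,\qquad\cK^n:=X^n(X^n)^*,\qquad
\T:=\E\big[\cK(\theta^1_0)\big],\qquad\T^n_t:=\frac1n\sum_{i=1}^n\cK^n(\theta^{i,n}_t).
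\]
By Lemma \ref{lem:G}, $\cK$ is a continuous map from $\Theta$ into the separable Banach space of compact operators on $\Ho$, and $\norm{\cK}\le CG$. Thus $\T$ exists as a Bochner integral.

By \eqref{eq:square} we have $\mathcal DI^k(v)[f]=(v-w_*,f)$, and by Fubini's theorem $(v,Z(x,\cdot))=(\T v)(x)$. Hence \eqref{eq:limit} reads $\frac{\ud}{\ud t}R_t=-\T R_t$, with the unique solution
\begin{equation}\label{eq:R}
R_t=-\ue^{-t\T}w_*.
\end{equation}
In the same way, \eqref{eq:training} and the chain rule give, for almost every $t$,
\begin{equation}\label{eq:Rn}
\frac{\ud\theta^{i,n}_t}{\ud t}=-n^{\delta-1}X^n(\theta^{i,n}_t)^*R^n_t,\qquad
\frac{\ud R^n_t}{\ud t}=-\T^n_tR^n_t.
\end{equation}
The corners of the projections do not affect the chain rule: at almost every time that a coordinate spends at an endpoint, both it and its clipped version have derivative zero. Since $\T^n_t$ and $\T$ are nonnegative, differentiating the squared norms shows that
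\begin{equation}\label{eq:monotone}
t\mapsto\norm{R^n_t}\quad\text{and}\quad t\mapsto\norm{R_t}\quad\text{are nonincreasing.}
\end{equation}

\subsection{Long time behavior of the wide network limit}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(i)]
Suppose that $\T v=0$. Keeping only the derivative in $\beta$, we find
\[
0=(\T v,v)=\E\big[|X(\theta^1_0)^*v|^2\big]\ge\E\Big[\big(v,\psi(\alpha^1_0\,\cdot+c^1_0)\big)^2\Big].
\]
By continuity and full support, $v$ is orthogonal to every neuron, so $v=0$ by Proposition \ref{prop:dense}. Being injective and self-adjoint, $\T$ has dense range. The functional calculus gives $\norm{\ue^{-t\T}}\le1$ and $\norm{\ue^{-t\T}\T}\le\sup_{\gamma\ge0}\gamma\ue^{-t\gamma}\le1/t$. Hence, by \eqref{eq:R},
\[
\norm{R_t}\le\norm{w_*-\T v}+\norm{v}/t\qquad\text{for all }v\in\Ho.
\]
Letting $t\to\infty$ and then $\T v\to w_*$ finishes the proof.
\end{proof}

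\subsection{Convergence of the trained network}

Part (ii) rests on the following lemma, in which the dynamics play no role. We use the strong law of large numbers in its Banach space form: the averages of i.i.d.\ Bochner integrable random elements of a separable Banach space converge almost surely to their mean; see Ledoux and Talagrand \cite[Corollary 7.10]{LT}.

\begin{lemma}[Law of large numbers for a displaced sample]\label{lem:LLN}
Assume (NNI) and let $r_n\to\infty$. Then, almost surely,
\[
\Delta_n:=\sup\bigg\{\Big\|\frac1n\sum_{i=1}^n\cK^n(\theta^i)-\T\Big\|\ :\ \theta^i\in\Theta,\ |\theta^i-\theta^i_0|\le\frac1{r_n}\text{ for all }i\le n\bigg\}\xrightarrow[n\to\infty]{}0,
\]
where the supremum also covers all choices of derivatives at the endpoints.
\end{lemma}

\begin{proof}
Let $Q\subset\Theta$ be compact, and fix a compact neighborhood of $Q$ in $\Theta$. On this neighborhood $\cK$ is uniformly continuous, and $\cK^n=\cK$ for large $n$. Hence there are numbers $\varepsilon_n(Q)\to0$ such that $\norm{\cK^n(\theta^i)-\cK(\theta^i_0)}\le\varepsilon_n(Q)$ whenever $\theta^i_0\in Q$. For the remaining indices, both operators have norm at most $CG(\theta^i_0)$ by Lemma \ref{lem:G}. Therefore
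\[
\Delta_n\le\varepsilon_n(Q)+\frac Cn\sum_{i=1}^nG(\theta^i_0)\mathbf 1_{\{\theta^i_0\notin Q\}}+\Big\|\frac1n\sum_{i=1}^n\cK(\theta^i_0)-\T\Big\|,
\]
with $C$ independent of $Q$. The strong law gives $\limsup_n\Delta_n\le C\,\E[G(\theta^1_0)\mathbf 1_{\{\theta^1_0\notin Q\}}]$ almost surely. Since $G(\theta^1_0)$ is integrable, this bound tends to zero along a sequence of compact sets increasing to $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(ii)]
Set $\xi_n:=\norm{R^n_0-R_0}$ and $Y_n:=\sup_{t\ge0}\norm{R^n_t-R_t}$. We have to show that $\E[Y_n^2]\to0$.

\smallskip\noindent\textit{Step 1: initial time.}
The neurons $\phi(\hat\theta^i_0)$ are i.i.d. They are centered, because $\hat\beta^i_0$ is symmetric and independent of $(\alpha^i_0,c^i_0)$. Lemma \ref{lem:G} then yields
\[
\E[\xi_n^2]=\E\big[\norm{V^n_0}^2\big]=n^{1-2\delta}\,\E\big[\norm{\phi(\hat\theta^1_0)}^2\big]\le Cn^{1-2\delta}\to0.
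\]

\smallskip\noindent\textit{Step 2: bounded times.}
Fix $\tau>0$ and consider the event $\{\xi_n\le1\}$. There, \eqref{eq:monotone} gives $\norm{R^n_t}\le B:=1+\norm{w_*}$ for all $t$. By \eqref{eq:Rn} and Lemma \ref{lem:G},
\[
|\theta^{i,n}_t-\theta^i_0|\le CB\tau\,n^{\delta-1}r_n^{d/2+3}\le1/r_n\qquad\text{for all }i\le n,\ t\le\tau,
\]
once $n$ exceeds a deterministic $n_0(\tau)$. Thus $\norm{\T^n_t-\T}\le\Delta_n$ on $[0,\tau]$. Variation of constants gives
\[
R^n_t-R_t=\ue^{-t\T}(R^n_0-R_0)+\int_0^t\ue^{-(t-\sigma)\T}(\T-\T^n_\sigma)R^n_\sigma\,\ud\sigma,
\]
and so $\norm{R^n_t-R_t}\le\xi_n+B\tau\Delta_n$ for $t\le\tau$.

\smallskip\noindent\textit{Step 3: large times.}
On the whole probability space, \eqref{eq:monotone} implies
\begin{equation}\label{eq:tail}
\norm{R^n_t-R_t}\le\norm{R^n_\tau}+\norm{R_\tau}\le\norm{R^n_\tau-R_\tau}+2\norm{R_\tau}\qquad\text{for }t\ge\tau\ge0.
\end{equation}
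Together with Step 2, this shows that for $n>n_0(\tau)$
\[
(Y_n-\xi_n)\mathbf 1_{\{\xi_n\le1\}}\le B\tau\Delta_n+2\norm{R_\tau}.
\]
Let $n\to\infty$ and then $\tau\to\infty$. By Lemma \ref{lem:LLN} and part (i), the left-hand side tends to zero almost surely. Furthermore, $\p(\xi_n>1)\to0$ by Step 1, and $0\le Y_n-\xi_n\le2\norm{w_*}$ by \eqref{eq:tail} with $\tau=0$. Bounded convergence gives $\E[(Y_n-\xi_n)^2]\to0$, and Step 1 gives $\E[Y_n^2]\to0$.
\end{proof}

\subsection{Convergence of the generalization error}

In a computation $U^{k-1}$ is not available, and the previously trained network takes its place. The proof above covers this case too. Fix training times $t_n\to\infty$ and set $W^0_n=u_0$. For $1\le k\le K$, let $W^k_n$ be the network \eqref{eq:training} at time $t_n$, initialized according to (NNI) and trained on the loss \eqref{eq:loss} with $W^{k-1}_n$ in place of $U^{k-1}$.

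\begin{corollary}\label{cor:gen}
Under the assumptions of Theorem \ref{thm:main}, $\E\big[\norm{W^k_n-U^k}_\Ho^2\big]\to0$ as $n\to\infty$ for each $k$, and the solution $u$ of \eqref{eq:PDE} satisfies
\[
\lim_{K\to\infty}\ \lim_{n\to\infty}\ \max_{0\le k\le K}\E\big[\norm{W^k_n-u(kh)}_{L^2}^2\big]=0.
\]
\end{corollary}

\begin{proof}
The first claim is trivial for $k=0$; assume it for $k-1$. By Proposition \ref{prop:square}, the new loss has the minimizer $SW^{k-1}_n$, which tends to $U^k$ in mean square. Redefine $R^n_t:=V^n_t-SW^{k-1}_n$ and keep $R_t=-\ue^{-t\T}U^k$. Then \eqref{eq:Rn} and \eqref{eq:monotone} still hold along every trajectory, and
\[
\xi_n\le\norm{V^n_0}+\norm{SW^{k-1}_n-U^k}\to0\qquad\text{in mean square.}
\]
Steps 2 and 3 use nothing else about $R^n$, so again $\E[Y_n^2]\to0$. The induction closes because
\[
\norm{W^k_n-U^k}\le Y_n+\norm{R_{t_n}}+\norm{SW^{k-1}_n-U^k}.
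\]
The second claim follows from the first and Proposition \ref{prop:time}.
\end{proof}

\appendix
\section{Well-posedness and time stepping}

We use the following case of a theorem of Arendt, Dier, Laasri, and Ouhabaz \cite[Theorem 4.2]{ADLO}. Let $\mathcal A_1:\Ho\to\cH^{-1}$ be bounded, self-adjoint and coercive, let $\mathcal A_2:\Ho\to L^2$ be bounded, and let $u_0\in\Ho$. Then $\partial_su+(\mathcal A_1+\mathcal A_2)u=0$, $u(0)=u_0$, has a unique solution in $W^{1,2}((0,T);L^2)\cap C([0,T];\Ho)$. This applies to \eqref{eq:PDE} with $\mathcal A_1=\cL+\lambda_2$ and $\mathcal A_2=F-\lambda_2$.

For the time-stepping error, \cite{LPR} refers to Akrivis, Crouzeix, and Makridakis \cite{ACM}. We include the usual energy argument, so that Corollary \ref{cor:gen} requires no further smoothness of $u$.

\begin{proposition}\label{prop:time}
Assume (CON) and (G\AA). Then $\max_{0\le k\le K}\norm{u(kh)-U^k}_{L^2}\to0$ as $K\to\infty$. This maximum is $O(h)$ if $\partial_su\in L^2((0,T);\Ho)$.
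\end{proposition}

\begin{proof}
Let $z^k=u(kh)-U^k$, and let $m_k$ be the diameter of $u([(k-1)h,kh])$ in $\Ho$. Integrating \eqref{eq:PDE} over this interval and subtracting \eqref{eq:scheme}, we obtain
\[
\norm{z^k-z^{k-1}+h\cL z^k+hF(z^{k-1})}_{\cH^{-1}}\le2Mh\,m_k.
\]
Testing with $2z^k$ gives
\[
\norm{z^k}_{L^2}^2-\norm{z^{k-1}}_{L^2}^2+2h\lambda_1\norm{z^k}_\Ho^2
\le2h\lambda_2\norm{z^k}_{L^2}^2+2hM\norm{z^{k-1}}_\Ho\norm{z^k}_{L^2}+4hMm_k\norm{z^k}_\Ho.
\]
Put $y_k=\norm{z^k}_{L^2}^2+h\lambda_1\norm{z^k}_\Ho^2$ and $\kappa=2\lambda_2+4M^2/\lambda_1$. Young's inequality, applied to the last two terms, yields $(1-\kappa h)y_k\le y_{k-1}+\kappa hm_k^2$. Since $y_0=0$, iteration gives $y_k\le\kappa\ue^{2\kappa T}h\sum_{j=1}^Km_j^2$ when $\kappa h\le\frac12$. The right-hand side tends to zero because $u$ is uniformly continuous in $\Ho$. Under the additional hypothesis, the Cauchy--Schwarz inequality gives $\sum_jm_j^2\le h\int_0^T\norm{\partial_su}_\Ho^2\,\ud s$.
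\end{proof}

\begin{remark}
The rate $O(h)$, quoted in \cite[Theorem 3.3]{LPR}, does need regularity beyond $u_0\in\Ho$. For the heat equation,
\[
\cF(u(h)-U^1)(\omega)=\big(\ue^{-h|\omega|^2}-(1+h|\omega|^2)^{-1}\big)\cF u_0(\omega).
\]
If $\cF u_0(\omega)=(1+|\omega|)^{-(d+3)/2}$, then $u_0\in\Ho$, but the frequencies with $1\le h|\omega|^2\le4$ alone produce an $L^2$ error of order $h^{3/4}$.
\end{remark}

\end{document}
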